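\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\def\cE{\mathcal E}\def\cL{\mathcal L}\def\cN{\mathcal N}\def\cO{\mathcal O}
\def\cR{\mathcal R}\def\cF{\mathcal F}\def\cD{\mathcal D}\def\cT{\mathcal T}
\def\cI{\mathcal I}\def\KL{\mathrm{KL}}\def\eps{\epsilon}\def\Xv{\mathbf X}

\begin{document}
\title{Two Independent Oracles from One Sample: Le Cam Thresholds\\
for Partial Spline Models with Increasing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oracle properties for partial spline models are usually proved for one estimator at a time. We determine how many linear covariates are compatible with an oracle property for all procedures at once. Suppose that at most $q$ of the $d$ linear coefficients are nonzero, the curve lies in a Sobolev ball of order $m\ge2$, the nonlinear covariate is uniform or equispaced and independent of the linear ones, and the errors have a known sub-Gaussian density with Lipschitz score. If $q\log(ed/q)=o(n^{(4m+1)/(4m+2)})$, one sample of size $n$ can be transformed, with vanishing total variation error, into two \emph{independent} samples of size $n$: one from the linear model without the curve, and one from the nonparametric model without the linear terms. The distribution of the linear covariates is arbitrary and unknown. In the normal model, with standard normal errors and covariates, this condition is also necessary. The reverse transformation exists if $q\log(ed/q)=o(n^{2m/(2m+1)})$, and in the normal model only if $q=o(n^{2m/(2m+1)})$. Thus, in the normal model, there is a range of dimensions in which the single sample is asymptotically strictly more informative than the two oracle samples together.
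\end{abstract}

\noindent{\bf Short title: Two Oracles from One Sample}

\section{Introduction}
\subsection{Background}
A partial spline model (Wahba 1984) combines a linear regression and a smooth curve:
\begin{equation}\label{plm}
Y_i=X_i'\beta+f(T_i)+\eps_i,\qquad i=1,\ldots,n.
\end{equation}
Here $X_i\in\mathbb R^d$, $T_i\in[0,1]$, and $f$ belongs to the Sobolev space $W_m[0,1]$, with roughness $J_f^2=\int_0^1\{f^{(m)}\}^2$. Much of the theory asks whether each component can be handled as well as if the other were known. For fixed $d$, see Heckman (1986), Rice (1986), Speckman (1988), and Mammen and van de Geer (1997).

Cheng, Zhang and Shang (2015) took up this question when $d$ grows with $n$ and only $q$ coefficients are nonzero. In their setting the $X_i$ are i.i.d.\ and unrelated to the design points $T_i$. They combined the roughness penalty with an adaptive LASSO penalty, and obtained selection consistency and asymptotic normality for $d=o(n^{1/3})$. Their error bound for the curve is $\sqrt{d/n}\vee qn^{-m/(2m+1)}$. Related results, which allow $X$ to depend on $T$, are in Xie and Huang (2009), M\"uller and van de Geer (2015), and Yu, Levine and Cheng (2019). Each of these concerns particular estimators and particular criteria. They leave open the dimension at which the two components really begin to interfere.

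\subsection{Oracle Experiments for Partial Splines}
Consider two oracles, each with a separate sample of size $n$. One knows $f$ and so faces a linear model. The other knows $\beta$ and so faces a nonparametric regression. We compare their pooled data with one sample from \eqref{plm}, using Le Cam's deficiency. Put
\[
s=q\log(ed/q),\qquad K=n^{1/(2m+1)}.
\]
These are the effective dimensions of the two components. The choice $q=d$, for which $s=d$, imposes no sparsity.

We assume that $m\ge2$, that $T$ is uniform or equispaced and independent of $X$, and that the error density is known and regular (Conditions R1--R3 below). By the \emph{normal model} we mean the case $\eps_i\sim N(0,1)$, $X_i\sim N(0,I_d)$. We show the following.
\begin{enumerate}
\item[(i)] If $s=o(n/\sqrt K)$, one sample from \eqref{plm} can simulate both oracle samples, including their independence. Nothing is assumed about the distribution of $X$ or the size of $\beta$. In the normal model the condition is necessary, logarithm included.
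\item[(ii)] If $s=o(n/K)$, the oracles can also simulate \eqref{plm}, so the experiments are asymptotically equivalent. In the normal model, $q=o(n/K)$ is necessary for this.
\end{enumerate}
For cubic splines ($m=2$) the two thresholds are $n^{9/10}$ and $n^{4/5}$. Under (i), every distributional guarantee for a linear-model procedure or a nonparametric procedure carries over to \eqref{plm}, with no new analysis.

The independence in (i) may seem impossible, since the data contain only $n$ errors and the oracles need $2n$. The extra randomness comes from the way the observations are paired with the design points.

Section 2 describes the transformation. Section 3 states the results and compares them with earlier work. Section 4 treats computation, Section 5 discusses limitations, and Section 6 contains the proofs.

\section{Method}\label{sec:method}
Let the errors have density $p$, score $\psi=-p'/p$ and Fisher information $\cI=E\psi^2(\eps)$. For a fixed $R>0$, let
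\[
\cF=\Big\{f\in W_m[0,1]:\ \int_0^1f=0,\ \ \int_0^1f^2+J_f^2\le R^2\Big\}.
\]
An intercept, if wanted, is one of the linear covariates. Write $\cE_n$ for the experiment \eqref{plm}. The oracle experiments are
\begin{align*}
\cL_n:&\quad (X_i,\ X_i'\beta+\eps_i),\quad i=1,\ldots,n,\\
\cN_n:&\quad dZ(t)=f(t)\,dt+(n\cI)^{-1/2}dW(t),\quad t\in[0,1],
\end{align*}
where $W$ is a Brownian motion. In $\cO_n=\cL_n\otimes\cN_n$ both are observed independently. We shall see that $\cN_n$ can be exchanged for the regression experiment $\cR_n$, which observes $(T_i,f(T_i)+\eps_i)$, $i=1,\ldots,n$.

Suppose that the $T_i$ are i.i.d.\ uniform and that a pilot estimate $\tilde f\in\cF$ is available from other data. The first output is the sample of partial residuals with the design points removed,
\[
\cD=\{(X_i,V_i)\}_{i\le n},\qquad V_i=Y_i-\tilde f(T_i).
\]
Let $\hat\beta$ be the least squares fit to $\cD$ among vectors with at most $q$ nonzero entries. Let $\psi^*$ be $\psi$ clipped to $[-\log n,\log n]$, and put $e_i=\psi^*(V_i-X_i'\hat\beta)$.

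Choose $j_n$ with $n^{2/5}\le2^{j_n}<2n^{2/5}$, and let $\cT$ be the set of dyadic intervals longer than $2^{-j_n}$. For a dyadic interval $B$, let $S_B=\{i:T_i\in B\}$. For $i\in S_B$, let $\xi_{iB}$ be $1$ or $-1$ according as $T_i$ is in the left or right half of $B$. Let $h_B$ be the orthonormal Haar function on $B$ with the same sign convention. With $\eta=n^{-1/2}$, $\rho=\sqrt{1-\eta}$ and $0/0=0$, define
\begin{equation}\label{zB}
z_B=\rho\sum_{i\in S_B}a_{iB}\xi_{iB}+\sqrt\eta\,N_B,\qquad
a_{iB}=\frac{e_i}{(\sum_{l\in S_B}e_l^2)^{1/2}},\qquad B\in\cT.
\end{equation}
The $N_B$ are independent standard normal variables. For $B\notin\cT$ put $z_B=N_B$. The second output is the process $Z$ with Haar coefficients
\begin{equation}\label{haar}
\int h_B\,dZ=\int h_B\tilde f+(n\cI)^{-1/2}z_B,
\end{equation}
and with $\int dZ$ drawn independently from $N(0,1/(n\cI))$. We call this the \emph{forward map}.

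The idea is that, given $\cD$, the $T_i$ behave like independent draws from the densities
\[
t\mapsto 1+\psi(V_i-X_i'\beta)\,(f-\tilde f)(t).
\]
So $\cD$ fixes the weights in \eqref{zB}, while the signs supply fresh noise and carry the information about $f-\tilde f$. Estimating $\beta$ leaves the variance of $z_B$ essentially unchanged. It only shrinks the mean, by a factor $1-O(s/n)$. The vector of means has length of order $\sqrt K$, which explains the condition $s\sqrt K/n\to0$.

The \emph{backward map} starts from $(\cD,Z)$ and reads the $z_B$ off \eqref{haar}. It places all indices in $[0,1]$ and moves down the tree $\cT$. At each $B$ it splits $S_B$ by drawing the sign vector $x\in\{-1,1\}^{S_B}$ with probability proportional to
\[
\exp\Big\{-\frac1{2\eta}\Big(z_B-\rho\sum_{i\in S_B}a_{iB}x_i\Big)^2\Big\}.
\]
It then draws each $T_i$ uniformly from its final interval and returns $(X_i,T_i,V_i+\tilde f(T_i))$.

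\section{Statistical Theory}
We allow $d=d_n$ and $q=q_n$ to be arbitrary sequences with $1\le q\le d$. The regularity conditions are as follows.
\begin{itemize}
\item[R1.] The errors are i.i.d.\ with a known, fixed, positive and continuously differentiable density $p$. They have mean zero, $E\exp(\eps^2/C_0)<\infty$ for some $C_0>0$, and $\psi$ is Lipschitz with constant $L$.
\item[R2.] The $X_i$ are i.i.d.\ with an unknown law $\Pi$ from an arbitrary class of distributions on $\mathbb R^d$. Either the $T_i$ are i.i.d.\ uniform on $[0,1]$, or $T_i=i/n$. The sequences $(X_i)$, $(T_i)$ and $(\eps_i)$ are independent.
\item[R3.] At most $q$ entries of $\beta$ are nonzero, and $f\in\cF$ for a fixed integer $m\ge2$.
\end{itemize}
Condition R1 holds for normal errors, and for any centered bounded variable plus independent normal noise. Condition R2 requires no moments and no eigenvalue bounds.

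All experiments are indexed by $\vartheta=(\beta,f,\Pi)$. For $\mathcal A=\{P_\vartheta\}$ and $\mathcal B=\{Q_\vartheta\}$, the deficiency is
\[
\delta(\mathcal A,\mathcal B)=\inf_{\mathsf M}\sup_\vartheta\|\mathsf MP_\vartheta-Q_\vartheta\|_{TV}\in[0,1],
\]
with the infimum over Markov kernels (Le Cam 1986). It is small when $\mathcal A$ can simulate $\mathcal B$. Two sequences of experiments are asymptotically equivalent if both deficiencies tend to zero.

\subsection{Simulating the Two Oracles}
\begin{theorem}\label{forward}
Assume R1--R3.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{c1}
q\log(ed/q)=o\big(n^{(4m+1)/(4m+2)}\big),
\end{equation}
then $\delta(\cE_n,\cO_n)\to0$.
\item[(b)] In the normal model, \eqref{c1} is necessary for $\delta(\cE_n,\cO_n)\to0$, and even for $\delta(\cE_n,\cN_n)\to0$. Both deficiencies tend to $1$ if $q\log(ed/q)/n^{(4m+1)/(4m+2)}\to\infty$.
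\end{enumerate}
\end{theorem}

Part (b) applies equally to any class of covariate laws that contains $N(0,I_d)$. The theorem shows that, in the normal model, simulating both oracles independently is possible in exactly the same dimensions as simulating the nonparametric oracle alone.

\begin{corollary}\label{transfer}
Assume R1--R3 and \eqref{c1}.
\begin{enumerate}
\item[(a)] Let $\mathsf A_n$ be any procedure for $\cL_n$, and $\mathsf B_n$ any procedure for $\cN_n$ or $\cR_n$. There is a randomized procedure for \eqref{plm} whose law is within $o(1)$ in total variation of the product of the laws of $\mathsf A_n$ and $\mathsf B_n$, uniformly in $\vartheta$.
\item[(b)] Let $(\beta,\Pi)$ and $f$ range separately over any nonempty subsets of their parameter sets. For losses with values in $[0,1]$ that do not involve $f$, the minimax risks in $\cE_n$ and $\cL_n$ differ by $o(1)$. For such losses that involve only $f$, the same is true of $\cE_n$ and $\cN_n$.
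\end{enumerate}
\end{corollary}

{\it Remark.} The procedures may include any data-driven tuning. On the linear side, the corollary preserves selection probabilities, limit laws, coverage probabilities and false discovery rates. On the nonparametric side it preserves coverage of confidence bands, power of tests, and sharp minimax constants for bounded losses. In particular, if the adaptive LASSO has the oracle property in $\cL_n$, it keeps that property when applied to the simulated sample.

\subsection{Asymptotic Equivalence}
\begin{theorem}\label{backward}
Assume R1--R3.
\begin{enumerate}
\item[(a)] If $q\log(ed/q)=o(n^{2m/(2m+1)})$, then $\cE_n$ and $\cO_n$ are asymptotically equivalent.
\item[(b)] In the normal model, $q=o(n^{2m/(2m+1)})$ is necessary for $\delta(\cO_n,\cE_n)\to0$. This deficiency tends to $1$ if $q/n^{2m/(2m+1)}\to\infty$.
\end{enumerate}
\end{theorem}

Take $d=1$ and $X\equiv0$ in part (a). Then $\cL_n$ is ancillary, and we recover the asymptotic equivalence of $\cR_n$ and $\cN_n$. Hence $\cR_n$ may replace $\cN_n$ in all our results.

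The two conditions in Theorem \ref{backward} coincide when $d=O(q)$. Without sparsity, the two theorems give a complete classification.

\begin{corollary}\label{phases}
Consider the normal model under R1--R3 with $q=d$. Write $a_n\ll b_n$ for $a_n/b_n\to0$. The deficiencies have the following limits.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Dimension & $\delta(\cE_n,\cO_n)$ & $\delta(\cO_n,\cE_n)$\\\hline
$d\ll n^{2m/(2m+1)}$ & $0$ & $0$\\
$n^{2m/(2m+1)}\ll d\ll n^{(4m+1)/(4m+2)}$ & $0$ & $1$\\
$n^{(4m+1)/(4m+2)}\ll d$ & $1$ & $1$\\\hline
\end{tabular}
\end{center}
\end{corollary}

In the middle row, one sample can do everything that the two oracle samples can do, and more. The errors of the two fitted components are correlated in a way that is visible from the design, and some joint decision problems reward this knowledge. The proof of Theorem \ref{backward}(b) gives such a problem.

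Asymptotic equivalence of regression and white noise goes back to Brown and Low (1996). See Brown et al.\ (2002) for random designs and Grama and Nussbaum (2002) for nonnormal errors. We borrow the use of two half-samples from Nussbaum (1996), and the analysis along a Haar tree from Brown et al.\ (2004). The scale $n/\sqrt K$ also governs sample amplification in $K$-dimensional models (Axelrod et al.\ 2022), where lower bounds are likewise obtained by comparing Bayes risks.

The closest work we know is Jirak, Meister and Rohde (2026). They give sufficient conditions for white noise equivalence in additive regression with a moderately growing number of components. For pairwise independent covariates, their limit splits into independent processes. For particular estimators, Cheng and Shang (2015) proved asymptotic independence of the two fitted components when $d$ is fixed, and Gregory, Mammen and Wahl (2021) proved an oracle property for one component of a sparse additive model. The new features here are the sharp dimension thresholds, the arbitrary high-dimensional design, and the regime in which simulation is possible in one direction only.

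\section{Computation and Tuning}
\subsection{Algorithm}
For a random design, the transformation in Theorem \ref{forward}(a) is the following.

Step 1. Split the data into two halves. From the first half, compute the pilot $\tilde f$ of Lemma \ref{pilot}. It uses a sparse linear fit followed by a robust fit of the curve.

Step 2. Apply the forward map with this pilot to the second half.

Step 3. Compute a new pilot from the process $Z$ produced in Step 2, and apply the forward map with it to the first half.

Step 4. Concatenate the two linear samples. Average the two processes with weights proportional to the sizes of the halves.

An equispaced design is first converted into a random one by Lemma \ref{grid}. Once the pilots and $\hat\beta$ are available, all the statistics \eqref{zB} take $O(n\log n)$ operations.

\subsection{Choice of the Preliminary Fits}
The maps use $p$, $m$, $R$ and the upper bound $q$, but not $\Pi$. When $q=d$, the linear fits are ordinary least squares. In general we use best subset selection, because it needs no condition on the design. The proofs use these fits only through \eqref{pred} and \eqref{outs} below. Any other estimators with those two properties can be substituted, such as the LASSO under restricted eigenvalue conditions, with $s$ replaced by the corresponding prediction bound. We make no claim about the running time of the backward map.

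\section{Discussion}
For independent covariates and a known regular error law, the oracle property of a partial spline model holds at the level of experiments, far beyond dimension $n^{1/3}$. In the normal model we have located the exact point at which it fails.

Two of the assumptions cannot simply be dropped. If $E(X\mid T)$ varies with $T$, the efficient information for $\beta$ is already smaller than the oracle information when $d=1$. Also, the noise level of $\cN_n$ is determined by its sample path, so some knowledge of the error law is needed to simulate it.

Our results do not formally contain those of Cheng, Zhang and Shang (2015), who study a specific estimator and allow $m=1$, nonuniform design points and an unknown error law. Necessity is proved only in the normal model. When $d/q\to\infty$, the sufficient and necessary conditions in Theorem \ref{backward} differ by the factor $\log(ed/q)$. Theorem \ref{forward} has no such gap.

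\section{Proofs}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for norms of functions on $[0,1]$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The matrix with rows $X_i'$ is $\Xv$, and $\ell=\log n$. Constants $c,C$ may change from line to line and do not depend on $n,d,q$ or $\vartheta$. We take $n$ large throughout.

By R1, $\psi(\eps)$ is sub-Gaussian with mean zero, and
\begin{equation}\label{taylor}
\big|\log p(x-a)-\log p(x)-a\psi(x)\big|\le La^2/2.
\end{equation}
For an event $A$, data processing for the Kullback--Leibler divergence gives
\begin{equation}\label{fano}
P(A)\le\frac{\KL(P,Q)+\log2}{\log\{1/Q(A)\}}.
\end{equation}
If $f,\tilde f\in\cF$, then $\Delta=f-\tilde f$ has integral zero and is bounded in $W_2[0,1]$. The Sobolev interpolation inequalities therefore give
\begin{equation}\label{interp}
\|\Delta'\|_2^2\le C\|\Delta\|_2,\qquad
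\|\Delta\|_\infty^2\le2\|\Delta\|_2\|\Delta'\|_2,\qquad
\|\Delta'\|_\infty^2\le C\|\Delta\|_2^{1/2}.
\end{equation}

\subsection*{Important Lemmas}
The first lemma treats a single node of the tree.

\begin{lemma}\label{node}
Let $\xi$ be a vector of independent signs with means $b_i$, where $|b_i|\le\bar b<1$. Let $\|a\|\le1$, $|a_i|\le\alpha$, $0<\eta\le1/2$ and $\rho=\sqrt{1-\eta}$. Put $z=\rho a'\xi+\sqrt\eta N$, with $N$ an independent standard normal variable. For $\mu\in\mathbb R$, let $D_1$ be the Kullback--Leibler divergence of the law of $z$ from $N(\mu,1)$. Let $D_2$ be the divergence of the law of $(\xi,z)$ from the law obtained by drawing $z\sim N(\mu,1)$ and then $\xi=x$ with probability proportional to $\exp\{-(z-\rho a'x)^2/(2\eta)\}$. Then
\begin{equation}\label{crude}
D_1+D_2\le C\{\log(1/\eta)+\|b\|^2+\mu^2\}.
\end{equation}
If $\|a\|=1$ and $\alpha^2\le\eta^{11/10}$, then
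\begin{align}
D_1&\le\tfrac12(\rho a'b-\mu)^2+C\log(1/\eta)(\alpha^2+\bar b^2),\label{D1}\\
D_2&\le\tfrac12\|b\|^2-\rho\mu a'b+\tfrac12\mu^2+C\log(1/\eta)(\alpha^2+\bar b^2)(1+\|b\|^2).\label{D2}
\end{align}
\end{lemma}

\begin{proof}
Let $g_b$ be the density of $S=z-\rho a'b$. We have $ES=0$ and $ES^2\le1$, and Hoeffding's lemma gives $Ee^{xS}\le e^{x^2/2}$. Fix $x$ and consider the tilted density $\tilde g(y)=e^{xy}g_b(y)/Ee^{xS}$. Evaluating it at $y=x$ shows that
\begin{equation}\label{tilt}
g_b(x)/\varphi(x)\le\sqrt{2\pi}\,\sup_y\tilde g(y).
\end{equation}
Under the tilt, the normal summand still has variance $\eta$, so
\begin{equation}\label{one}
\log\{g_b(x)/\varphi(x)\}\le\tfrac12\log(1/\eta).
\end{equation}
Under the additional assumptions, we claim that
\begin{equation}\label{two}
\log\{g_b(x)/\varphi(x)\}\le C\log(1/\eta)\{\alpha^2(1+x^2)+\bar b^2\}.
\end{equation}
Put $w=\bar b+\alpha|x|$. If $w>1/2$, then \eqref{two} follows from \eqref{one}. Suppose $w\le1/2$. The tilted signs are independent with means $\tanh(\operatorname{artanh}b_i+x\rho a_i)$, which are at most $w$ in absolute value. The modulus of the characteristic function of $\tilde g$ is therefore at most
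\[
\exp\Big\{-\frac{\eta t^2}2-\frac{1-w^2}2\sum_i\sin^2(\rho a_it)\Big\}.
\]
For $|t|\le1/\alpha$, the inequality $\sin^2v\ge v^2-v^4/3$ bounds this by $e^{-t^2/2+y}$, where
\[
y=\tfrac12t^2(w^2+\alpha^2t^2/3)\le7t^2/24.
\]
Since $e^y\le1+ye^y$, the integral over this range is at most $\sqrt{2\pi}\{1+C(w^2+\alpha^2)\}$. The integral over $|t|>1/\alpha$ is at most $2\alpha\eta^{-1}e^{-\eta/(2\alpha^2)}\le C\alpha^2$, because $\eta\ge\alpha^{20/11}$. Fourier inversion and \eqref{tilt} now give \eqref{two}.

The two divergences can be written as
\begin{align*}
D_1&=E\log\frac{g_b(S)}{\varphi(S)}+\tfrac12(\rho a'b-\mu)^2,\\
D_2&=\sum_iE\log(1+b_i\xi_i)+E\log\frac{g_0(z)}{\varphi(z)}-\rho\mu a'b+\tfrac12\mu^2.
\end{align*}
The second identity holds because the rule for drawing $\xi$ is its conditional law given $z$ when $b=0$. Moreover $E\log(1+b_i\xi_i)\le b_i^2/2+b_i^4$ and $Ez^2\le1+\|b\|^2$. Inserting \eqref{one} gives \eqref{crude}. Inserting \eqref{two} gives \eqref{D1} and \eqref{D2}.
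\end{proof}

\begin{lemma}\label{local}
Assume R1--R3 with a random design and $s=o(n)$. Fix $M>0$. Uniformly over $\tilde f\in\cF$ and $\vartheta$ with $\|f-\tilde f\|_2^2\le M^2K/n$, the following hold.
\begin{enumerate}
\item[(a)] The forward map sends the law of $\cE_n$ to within $Cs\sqrt K/n+o(1)$ of the law of $\cO_n$ in total variation.
\item[(b)] The backward map sends the law of $\cO_n$ to within $C\sqrt{sK/n}+o(1)$ of the law of $\cE_n$ in total variation.
\end{enumerate}
The constants may depend on $M$.
\end{lemma}

\begin{proof}
Put $\Delta=f-\tilde f$. Since $m\ge2$, we have $K\le n^{1/5}$. By \eqref{interp},
\begin{equation}\label{small}
n\|\Delta\|_2^2\le CK,\qquad\|\Delta'\|_2\le Cn^{-1/5},\qquad\|\Delta\|_\infty\le Cn^{-3/10}.
\end{equation}
Let $\bar\Delta_B$ be the average of $\Delta$ over $B$. Let $\bar\Delta$ be the step function formed by these averages on the dyadic intervals of length $2^{-j_n}$. Poincar\'e's inequality gives
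\begin{equation}\label{tail}
n\|\Delta-\bar\Delta\|_2^2\le n4^{-j_n}\|\Delta'\|_2^2\le Cn^{-1/5}.
\end{equation}

\emph{Step 1: moving the signal into the design points.}
Put $\zeta_i=V_i-X_i'\beta$. The pair $(\zeta_i,T_i)$ is independent of $X_i$ and has density $p(\zeta-\Delta(t))$. Let $P^*$ be the law of the sample when this density is replaced by
\begin{equation}\label{star}
p(\zeta)\{1+\psi^*(\zeta)\Delta(t)\}.
\end{equation}
This is a probability density, since $\int\Delta=0$ and $\ell\|\Delta\|_\infty\to0$. Where $|\psi(\zeta)|\le\ell$, inequality \eqref{taylor} shows that the two densities differ by at most $C\ell^2\Delta^2(t)p(\zeta)$. The remaining region has probability at most $Ce^{-c\ell^2}$ under both. The squared Hellinger distance between the two samples is thus at most
\[
C\ell^4n\|\Delta\|_2^2\|\Delta\|_\infty^2+Cne^{-c\ell^2}=o(1).
\]
So we may work with $P^*$. Under $P^*$, the sample $\cD$ has \emph{exactly} its law in $\cL_n$. Given $\cD$, the $T_i$ are independent with densities $1+u_i\Delta(t)$, where $u_i=\psi^*(\zeta_i)$.

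\emph{Step 2: the angle between true and fitted scores.}
The definition of $\hat\beta$ gives $\|\Xv(\hat\beta-\beta)\|\le2\max_A\|P_A\zeta\|$. Here $P_A$ is the projection onto the columns in $A$, and $|A|=\min(2q,d)$. The unit spheres of these column spaces have $1/2$-nets with at most $e^{Cs}$ points in total. A sub-Gaussian union bound, conditional on $\Xv$, shows that with probability at least $1-1/n$,
\begin{equation}\label{pred}
\|\Xv(\hat\beta-\beta)\|^2\le C(s+\ell).
\end{equation}
By Chebyshev's inequality, $|\|u\|^2/(n\cI)-1|\le n^{-2/5}$ with probability tending to one.

Fix a value of $\cD$ for which both bounds hold, and condition on it for the rest of the proof. Then $\|e-u\|^2\le C(s+\ell)=o(n)$, so each of $\|e\|^2$, $e'u$ and $\|u\|^2$ is asymptotic to $n\cI$. The angle between $e$ and $u$ is acute, and its squared sine is at most $\|e-u\|^2/\|u\|^2$. Consequently
\begin{equation}\label{kappa}
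\kappa:=\frac{e'u}{\|e\|\sqrt{n\cI}}\qquad\text{satisfies}\qquad|1-\kappa|\le C(s/n+n^{-2/5}).
\end{equation}

\emph{Step 3: one node.}
Put $\theta_B=\int h_B\Delta$ and $\mu_B=\sqrt{n\cI}\,\theta_B$. In $\cN_n$, the variables $z_B$ defined by \eqref{haar} are independent $N(\mu_B,1)$. Also $\sum_B\mu_B^2\le CK$.

Order $\cT$ from coarse to fine, and reveal the signs and $z_B$ one node at a time. When $B$ is reached, $S_B$ is known. Given the past, the signs $\xi_{iB}$ are independent with means
\begin{equation}\label{means}
b_{iB}=\frac{u_i|B|^{-1/2}\theta_B}{1+u_i\bar\Delta_B},\qquad|b_{iB}|\le C\ell n^{-3/10}.
\end{equation}
Put $\omega=\ell^3n^{-3/10}$. Call $B$ \emph{regular} if
\[
\Big|\sum_{i\in S_B}w_i-|B|\sum_{i=1}^nw_i\Big|\le C_1n|B|\omega
\]
for each of the three choices $w_i=e_i^2,\ e_iu_i,\ u_i^2$. We have $|w_i|\le\ell^2$, $P^*(T_i\in B\mid\cD)=|B|\{1+O(\ell n^{-3/10})\}$ and $n|B|\ge n^{3/5}/2$. For a suitable constant $C_1$, Bernstein's inequality shows that $B$ is irregular with probability at most $Ce^{-c\ell^2}$.

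At a regular node, the vectors $a=(a_{iB})$ and $b=(b_{iB})$ satisfy $\|a\|=1$ and
\begin{equation}\label{reg}
\max_ia_i^2\le C\ell^2n^{-3/5}\le\eta^{11/10},\qquad
a'b=\mu_B\{\kappa+O(\omega)\},\qquad
\|b\|^2=\mu_B^2\{1+O(\omega)\}.
\end{equation}
Indeed, the denominators in \eqref{means} are $1+O(\ell n^{-3/10})$, and $\sum_{S_B}|e_iu_i|\le Cn|B|$ by the Cauchy--Schwarz inequality. Each of the three sums over $S_B$ equals $|B|\{1+O(\omega)\}$ times the full sum. Substitution gives \eqref{reg}.

Apply Lemma \ref{node} with $\mu=\mu_B$, using \eqref{kappa} and $1-\rho\le\eta$. At a regular node,
\begin{align*}
D_1(B)&\le C\mu_B^2\{(s/n)^2+\omega^2\}+C\ell^3n^{-3/5},\\
D_2(B)&\le C\mu_B^2(s/n+\omega)+C\ell^3n^{-3/5}.
\end{align*}
At any node, both divergences are at most $Cn$ by \eqref{crude}. Since $|\cT|\le2n^{2/5}$ and $K\omega\to0$,
\begin{equation}\label{sums}
\sum_{B\in\cT}ED_1(B)\le CK(s/n)^2+o(1),\qquad
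\sum_{B\in\cT}ED_2(B)\le CKs/n+o(1).
\end{equation}

\emph{Step 4: the two maps.}
By the chain rule and convexity, the first sum in \eqref{sums} bounds the divergence of the law of $(z_B)_{B\in\cT}$ from $\bigotimes_{B\in\cT}N(\mu_B,1)$. The remaining coefficients add $\frac12\sum_{B\notin\cT}\mu_B^2=o(1)$, by \eqref{tail}. The coefficient of the constant function has the correct law because $\int f=0$. This bound holds conditionally on $\cD$, and the target law of $Z$ does not depend on $\cD$. Pinsker's inequality proves (a).

For (b), compare two laws of $\{(T_i)_{i\le n},(z_B)_{B\in\cT}\}$ given $\cD$. The first is $P^*$ followed by \eqref{zB}. The second is the law produced by the backward map from $\cO_n$. By the chain rule, the divergence of the first from the second is the second sum in \eqref{sums}, plus a term for the positions of the $T_i$ within their final intervals. Bounding Kullback--Leibler by $\chi^2$ divergence, this term is at most
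\[
2\|u\|^2\|\Delta-\bar\Delta\|_2^2=o(1).
\]
Pinsker's inequality and Step 1 prove (b).
\end{proof}

\begin{lemma}\label{pilot}
Assume R1--R3 with a random design and $s=o(n)$. In each of $\cE_n$ and $\cN_n$ there is an estimator $\tilde f$ with values in $\cF$ such that
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_\vartheta P_\vartheta\big(\|\tilde f-f\|_2^2>M^2K/n\big)=0.
\]
\end{lemma}

\begin{proof}
In $\cN_n$, estimate the projection of $f$ onto piecewise polynomials of degree $m-1$ on $\lceil K\rceil$ equal intervals. The risk is $O(K^{-2m}+K/n)=O(K/n)$. Projecting onto the closed convex set $\cF$ does not increase it.

In $\cE_n$, regress $Y$ on $X$ in the first $N=\lfloor n/2\rfloor$ observations by best subset selection of size $q$, ignoring $T$. Call the result $\check\beta$. Its residual sum of squares is at most that of $\beta$. Hence, with probability tending to one,
\[
\frac1N\sum_{i\le N}\{X_i'(\check\beta-\beta)\}^2\le\frac4N\sum_{i\le N}\{f(T_i)+\eps_i\}^2\le C_2^2.
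\]
So at most one percent of these observations have $|X_i'(\check\beta-\beta)|>10C_2$.

Consider the sets $\{x:|x'v|>10C_2\}$, where $v$ has at most $2q$ nonzero entries. For each support, such a set is a union of two half-spaces in at most $2q$ dimensions. By Sauer's lemma, the class picks out at most $\mathcal S=\exp\{Cs+Cq\log(eN/q)\}=e^{o(N)}$ subsets of any $N$ points. The Vapnik--Chervonenkis inequality bounds the probability of a uniform deviation larger than $t$ by $8\mathcal Se^{-Nt^2/32}$, for every $\Pi$. Taking $t=0.01$, we get
\begin{equation}\label{outs}
\Pi\{x:|x'(\check\beta-\beta)|>10C_2\}\le0.02
\end{equation}
with probability tending to one, uniformly in $\vartheta$.

Condition on such a $\check\beta$. In the other observations, $Y_i-X_i'\check\beta=f(T_i)+\nu_i$. The $\nu_i$ are i.i.d., independent of the $T_i$, and $P(|\nu|\le A)\ge0.9$ for a constant $A$ depending only on $p,m,R$. Put
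\[
C_{\cF}=\sup_{g\in\cF}\|g\|_\infty,\qquad H=6A+3C_{\cF},\qquad A_1=A+H/9.
\]
Let $\Gamma$ be Huber's loss, with $\Gamma(0)=0$ and $\Gamma'(x)=\max\{-H,\min(x,H)\}$. The continuous function $c\mapsto E\Gamma'(\nu-c)$ is nonnegative at $-A_1$ and nonpositive at $A_1$. It therefore has a zero $c^*\in[-A_1,A_1]$. Let $(\tilde c,\tilde f)$ minimize
\[
\sum_{i>N}\Gamma\{Y_i-X_i'\check\beta-c-g(T_i)\}\qquad\text{over }|c|\le A_1,\ g\in\cF.
\]

Write $v=c-c^*+g-f$. If $|\nu|\le A$, then $|\nu-c^*|+\|v\|_\infty\le A+3A_1+2C_{\cF}=H$, so the loss is quadratic on the relevant range. By convexity, independence and the choice of $c^*$,
\[
E\big[\Gamma\{\nu-c^*-v(T)\}-\Gamma(\nu-c^*)\big]\ge0.45\|v\|_2^2.
\]
These loss differences are uniformly bounded and $H$-Lipschitz in $v$. The functions $v$ form a class whose $t$-entropy in the uniform norm is $O(t^{-1/m})$. By the bracketing maximal inequality, the expected supremum of the normalized empirical process over $\|v\|_2\le t$ is at most $C\{t^{1-1/(2m)}+t^{-1/m}n^{-1/2}\}$. At $t=\sqrt{K/n}$ this is of order $\sqrt n\,t^2$. The rate theorem for $M$-estimators then gives $\|\tilde v\|_2^2=O_P(K/n)$ for the fitted $\tilde v$ (van der Vaart and Wellner 1996, Lemma 3.4.2 and Theorem 3.4.1). None of the constants depends on $\vartheta$ or on the law of $\nu$. Finally, $\|\tilde v\|_2^2=(\tilde c-c^*)^2+\|\tilde f-f\|_2^2$.
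\end{proof}

\begin{lemma}\label{grid}
Assume R1--R3 and $s=o(n)$. The versions of $\cE_n$ with random and equispaced design are asymptotically equivalent.
\end{lemma}

\begin{proof}
Split the equispaced sample by the parity of $i$. Each half has $N\asymp n$ design points $t_1<\cdots<t_N$ with $|t_j-j/(N+1)|\le C/N$. Uniform order statistics $U_{(j)}$ thus satisfy $\sum_jE(U_{(j)}-t_j)^2\le C$.

Given $\tilde f\in\cF$, pass to a random design by replacing $(X_j,t_j,Y_j)$ with
\[
\big(X_j,\ U_{(j)},\ Y_j-\tilde f(t_j)+\tilde f(U_{(j)})\big)
\]
and permuting the observations at random. To pass in the other direction, sort a random-design sample and make the opposite correction. In both cases, given the $U_{(j)}$, the responses differ from the target model by the shifts $\pm\{\Delta(t_j)-\Delta(U_{(j)})\}$, where $\Delta=f-\tilde f$. By \eqref{taylor} and \eqref{interp}, the divergence of the output law from the target law is at most $C\|\Delta'\|_\infty^2\le C\|\Delta\|_2^{1/2}$.

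With $\tilde f=0$ this divergence is bounded. By \eqref{fano}, the estimator of Lemma \ref{pilot}, applied to the output, is still uniformly consistent in $L_2$. So a half-sample of either design yields a uniformly consistent pilot. Convert the second half using a pilot from the first. Then convert the first half using a pilot from the converted second half. Each step has vanishing deficiency, and the triangle inequality completes the proof.
\end{proof}

\subsection*{Proofs of the Theorems}
\begin{proof}[Proof of Theorems \ref{forward}(a) and \ref{backward}(a)]
Both hypotheses imply $s=o(n)$, so by Lemma \ref{grid} we may assume a random design. Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Then $\cE_n=\cE_{n_1}\otimes\cE_{n_2}$. By sufficiency, $\cO_n$ is exactly equivalent to $\cO_{n_1}\otimes\cO_{n_2}$. Consider the chain
\begin{equation}\label{chain}
\cE_{n_1}\otimes\cE_{n_2}\ \longrightarrow\ \cE_{n_1}\otimes\cO_{n_2}\ \longrightarrow\ \cO_{n_1}\otimes\cO_{n_2}.
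\end{equation}
For each arrow, compute the pilot of Lemma \ref{pilot} from the factor that stays unchanged, and apply the forward map to the other factor. Condition on the unchanged factor and use Lemma \ref{local}(a). For every $M$, the deficiency of the step is at most
\[
\sup_\vartheta P_\vartheta\big(\|\tilde f-f\|_2^2>M^2K/n\big)+C_Ms\sqrt K/n+o(1).
\]
Condition \eqref{c1} says that $s\sqrt K/n\to0$. Let $n\to\infty$ and then $M\to\infty$, and apply the triangle inequality. This proves Theorem \ref{forward}(a).

The hypothesis of Theorem \ref{backward}(a) says that $sK/n\to0$, and it implies \eqref{c1}. Reverse both arrows in \eqref{chain} and use the backward map with Lemma \ref{local}(b). The same argument gives $\delta(\cO_n,\cE_n)\to0$.
\end{proof}

\noindent{\it A reduction for the lower bounds.}
Consider any prior and any gain function with values in $[0,1]$. The best expected gain in $\mathcal B$ exceeds the best expected gain in $\mathcal A$ by at most $\delta(\mathcal A,\mathcal B)$, since a rule for $\mathcal B$ can be applied to simulated data. If the prior puts mass $o(1)$ outside the parameter set, this holds up to $o(1)$.

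Take a smooth $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$. With $k=\lfloor c_0K\rfloor$, put
\[
\phi_j(t)=\sqrt k\,\phi(kt-j+1),\qquad f=n^{-1/2}\sum_{j=1}^k\theta_j\phi_j,\qquad\theta\sim N(0,I_k).
\]
Then $\|f\|_2^2+J_f^2\le Ck^{2m}\|\theta\|^2/n$. For a small constant $c_0$, we have $f\in\cF$ with probability tending to one. The prior on $\beta$ will be independent of $\theta$. In $\cN_n$, a sufficient statistic is $y^\circ\sim N(\theta,I_k)$, and the posterior law of $\theta$ is $N(y^\circ/2,I_k/2)$.

In $\cE_n$, the vectors $(\phi_j(T_i))_{i\le n}$ have disjoint supports. Write their lengths as $\sqrt n\,w_j$. For either design, $\sum_jE(w_j-1)^2\le\sum_jE(w_j^2-1)^2\le Ck^2/n\to0$. Apply to the data an orthogonal matrix, depending only on the $T_i$, whose first $k$ rows point along these vectors. In the normal model, this preserves the joint law of the covariates and errors. The first $k$ responses then have mean $\operatorname{diag}(w)\theta+G\beta$, where $G$ consists of the first $k$ transformed rows of $\Xv$. Replacing each $w_j$ by $1$ changes the joint law of parameters and data by $o(1)$ in Kullback--Leibler divergence.

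We may therefore replace $\cE_n$ by the experiment that observes
\begin{equation}\label{red}
G,\qquad y=\theta+G\beta+\varepsilon,\qquad\cD_0.
\end{equation}
Here $G$ is a $k\times d$ standard normal matrix, $\varepsilon\sim N(0,I_k)$, and $\cD_0$ is an independent sample of size $n-k$ from the linear model. In this experiment,
\begin{equation}\label{post}
\theta=(y-G\beta)/2+\varepsilon^*,\qquad\varepsilon^*=(\theta-\varepsilon)/2\sim N(0,I_k/2),
\end{equation}
and $\varepsilon^*$ is independent of $\beta$ and of the observations.

\begin{proof}[Proof of Theorem \ref{forward}(b)]
Pass to a subsequence on which $s\sqrt K/n\to\gamma\in(0,\infty]$. Then $s/k\to\infty$. There is a set $\mathcal V$ of unit vectors, each with at most $q$ nonzero entries, that are at least $1/2$ apart and satisfy $\log|\mathcal V|\ge c_1s$. For $q\le d/4$ this is the sparse Varshamov--Gilbert bound (Massart 2007, Lemma 4.10). Otherwise $s\asymp q$, and we pack the unit sphere of $\mathbb R^q$.

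Let $\beta$ be uniform on $\tau\mathcal V$, where $\tau^2=a/\sqrt k$. Choose the constant $a>0$ so that eventually $n\tau^2\le c_1s/4$. If $\gamma=\infty$, every $a$ is allowed. We first show that, uniformly over functions $\hat v$ of the observations \eqref{red},
\begin{equation}\label{claim}
P(A)\to0,\qquad\text{where }A=\{\|G\beta-\hat v\|\le\tau\sqrt k/8\}.
\end{equation}

Under the law $P$ of $(\beta,G,y,\cD_0)$, the conditional law of $y$ is $N(G\beta,2I_k)$. Let $Q$ be the same law, except that $y\sim N(0,2I_k)$ is independent of everything else. Then $\KL(P,Q)=k\tau^2/4=o(k)$. Under $Q$, the posterior law of $\beta$ depends only on $\cD_0$. Let $\beta^\dagger$ be a conditionally independent draw from it. By Jensen's inequality and the triangle inequality,
\[
Q(A)^2\le Q\big(\|G(\beta-\beta^\dagger)\|\le\tau\sqrt k/4\big)\le Q(\beta^\dagger=\beta)+P(\chi_k^2\le k/4).
\]
The last step uses the independence of $G$ and $(\beta,\beta^\dagger)$.

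Let $P_0$ be the law of $\cD_0$ when $\beta=0$. The likelihood ratio of each point of $\tau\mathcal V$ has second moment $(1-2\tau^2)^{-(n-k)/2}\le e^{2n\tau^2}$ under $P_0$. Two applications of the Cauchy--Schwarz inequality give
\[
Q(\beta^\dagger=\beta)\le\frac{e^{n\tau^2}}{|\mathcal V|}\sum_{b\in\tau\mathcal V}P_0(\beta^\dagger=b)^{1/2}\le e^{n\tau^2}|\mathcal V|^{-1/2}\le e^{-c_1s/4}.
\]
Hence $Q(A)\le e^{-ck}$, and \eqref{fano} proves \eqref{claim}.

Put $\Lambda=k\tau^2/128=a\sqrt k/128$. Award gain one to an estimate $\hat\theta$ if $2\|\hat\theta-\theta\|^2\le k+\Lambda/2$, and zero otherwise. In $\cN_n$, the estimate $y^\circ/2$ has expected gain
\[
P(\chi^2_k\le k+\Lambda/2)\to\Phi(x),\qquad x=a/(256\sqrt2).
\]
Now take any $\hat\theta$ based on \eqref{red}. By \eqref{post}, given $\beta$ and the observations, $2\|\hat\theta-\theta\|^2$ is noncentral $\chi^2_k$ with noncentrality $\frac12\|G\beta-(y-2\hat\theta)\|^2$. By \eqref{claim}, this exceeds $\Lambda$ with probability tending to one. The expected gain is therefore at most
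\[
P\{\chi_k^2(\Lambda)\le k+\Lambda/2\}+o(1)\to\Phi(-x).
\]
So $\liminf\delta(\cE_n,\cN_n)\ge2\Phi(x)-1>0$ along the subsequence. If $\gamma=\infty$, let $a\to\infty$. Since $\delta(\cE_n,\cO_n)\ge\delta(\cE_n,\cN_n)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{backward}(b)]
Pass to a subsequence on which $qK/n\to\gamma\in(0,\infty]$. Choose $a>0$ so that eventually $r=\lfloor an/k\rfloor\le q$. Again every $a$ is allowed if $\gamma=\infty$. Give the first $r$ entries of $\beta$ the prior $N(0,I_r)$, and set the others to zero. The other covariates are then independent noise, so we delete them. Put $\varsigma=\sqrt{r/n}\sim\sqrt{a/k}$. Note that $k=o(r)$, $\varsigma\to0$ and $n^{-1/2}=o(\varsigma)$.

An action consists of a $k\times r$ matrix $H$ with $HH'=I_k$ and a vector $v\in\mathbb R^k$. With $\lambda=1/6$, define
\[
\sigma_0^2=\tfrac12+\lambda^2-3\lambda^2\varsigma,\qquad
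\sigma_1^2=\tfrac12+\lambda^2-\lambda\varsigma,\qquad
\bar\sigma^2=(\sigma_0^2+\sigma_1^2)/2.
\]
Then $\sigma_0^2-\sigma_1^2=\varsigma/12$. Award gain one if
\[
\|\theta+\lambda\sqrt n\,H\beta-v\|^2\le k\bar\sigma^2,
\]
and zero otherwise. We use the fact that the singular values of an $N_1\times N_2$ standard normal matrix, $N_1\ge N_2$, lie within $\sqrt{N_2}+t$ of $\sqrt{N_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).

In $\cO_n$, the posterior laws of $\theta$ and $\beta$ are independent and normal, with covariances $I_k/2$ and $(\Xv'\Xv+I_r)^{-1}$. With probability tending to one, the largest eigenvalue of $\Xv'\Xv+I_r$ is at most $n(1+3\varsigma)$. On this event, for every $H$, the posterior covariance of $\theta+\lambda\sqrt nH\beta$ is at least $\sigma_0^2I_k$. By Anderson's inequality, every rule has expected gain at most
\[
P(\sigma_0^2\chi_k^2\le k\bar\sigma^2)+o(1)\to\Phi(-x),\qquad x=\frac{3\sqrt a}{38\sqrt2}.
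\]

In \eqref{red}, write $G=\sqrt n\,\Sigma H$, where $\Sigma=(GG'/n)^{1/2}$ and $HH'=I_k$. Since $k=o(r)$, all eigenvalues of $\Sigma$ are $\varsigma\{1+o_P(1)\}$. Let $\hat\beta_0$ be the least squares estimate from $\cD_0$. Take this $H$, together with
\[
v=(y-G\hat\beta_0)/2+\lambda\sqrt n\,H\hat\beta_0.
\]
By \eqref{post},
\[
\theta+\lambda\sqrt n\,H\beta-v=\varepsilon^*+(\lambda I_k-\Sigma/2)\sqrt n\,H(\beta-\hat\beta_0).
\]
The error $\beta-\hat\beta_0$ is independent of $(G,\varepsilon^*)$. By the inverse Wishart law, it is distributed as a standard normal vector divided by $\sqrt\Upsilon$, where $\Upsilon$ is an independent $\chi^2_{n-k-r+1}$ variable. Also $n/\Upsilon=1+o_P(\varsigma)$. Given $G$ and $\Upsilon$, the displayed vector is thus centered normal with covariance
\[
\tfrac12I_k+(n/\Upsilon)(\lambda I_k-\Sigma/2)^2.
\]
All eigenvalues of this matrix are $\sigma_1^2+o_P(\varsigma)$, so the expected gain tends to $\Phi(x)$. Hence $\liminf\delta(\cO_n,\cE_n)\ge2\Phi(x)-1>0$ along the subsequence. If $\gamma=\infty$, let $a\to\infty$.
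\end{proof}

\begin{proof}[Proof of Corollaries \ref{transfer} and \ref{phases}]
For Corollary \ref{transfer}(a), apply $\mathsf A_n$ and $\mathsf B_n$ to the two outputs of the kernel in Theorem \ref{forward}(a). If $\mathsf B_n$ is a procedure for $\cR_n$, first convert $\cN_n$ to $\cR_n$. This also shows that the minimax risks in $\cE_n$ exceed the oracle risks by at most $o(1)$. For the opposite inequalities, restrict $\cE_n$ by fixing $f$, or by fixing $(\beta,\Pi)$. Up to ancillary variables, the restricted experiments are $\cL_n$ and $\cR_n$, and $\cR_n$ is asymptotically equivalent to $\cN_n$. Corollary \ref{phases} follows from the two theorems with $s=d$.
\end{proof}

\bigskip\centerline{LITERATURE CITED}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}\small
\item {\sc Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G.} (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
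\item {\sc Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H.} (2002). Asymptotic equivalence theory for nonparametric regression with random design. {\it Annals of Statistics} {\bf 30}, 688--707.
\item {\sc Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H.} (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. {\it Annals of Statistics} {\bf 32}, 2074--2097.
\item {\sc Brown, L. D. and Low, M. G.} (1996). Asymptotic equivalence of nonparametric regression and white noise. {\it Annals of Statistics} {\bf 24}, 2384--2398.
\item {\sc Cheng, G. and Shang, Z.} (2015). Joint asymptotics for semi-nonparametric regression models with partially linear structure. {\it Annals of Statistics} {\bf 43}, 1351--1390.
\item {\sc Cheng, G., Zhang, H. H. and Shang, Z.} (2015). Sparse and efficient estimation for partial spline models with increasing dimension. {\it Annals of the Institute of Statistical Mathematics} {\bf 67}, 93--127. arXiv:1310.8633.
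\item {\sc Davidson, K. R. and Szarek, S. J.} (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland, Amsterdam.
\item {\sc Grama, I. and Nussbaum, M.} (2002). Asymptotic equivalence for nonparametric regression. {\it Mathematical Methods of Statistics} {\bf 11}, 1--36.
\item {\sc Gregory, K., Mammen, E. and Wahl, M.} (2021). Statistical inference in sparse high-dimensional additive models. {\it Annals of Statistics} {\bf 49}, 1514--1536.
\item {\sc Heckman, N.} (1986). Spline smoothing in a partly linear model. {\it Journal of the Royal Statistical Society, Series B} {\bf 48}, 244--248.
\item {\sc Jirak, M., Meister, A. and Rohde, A.} (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\item {\sc Le Cam, L.} (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer, New York.
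\item {\sc Mammen, E. and van de Geer, S.} (1997). Penalized quasi-likelihood estimation in partial linear models. {\it Annals of Statistics} {\bf 25}, 1014--1035.
\item {\sc Massart, P.} (2007). {\it Concentration Inequalities and Model Selection}. Springer, Berlin.
\item {\sc M\"uller, P. and van de Geer, S.} (2015). The partial linear model in high dimensions. {\it Scandinavian Journal of Statistics} {\bf 42}, 580--608.
\item {\sc Nussbaum, M.} (1996). Asymptotic equivalence of density estimation and Gaussian white noise. {\it Annals of Statistics} {\bf 24}, 2399--2430.
\item {\sc Rice, J.} (1986). Convergence rates for partially splined models. {\it Statistics and Probability Letters} {\bf 4}, 203--208.
\item {\sc Speckman, P.} (1988). Kernel smoothing in partial linear models. {\it Journal of the Royal Statistical Society, Series B} {\bf 50}, 413--436.
\item {\sc van der Vaart, A. W. and Wellner, J. A.} (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
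\item {\sc Wahba, G.} (1984). Partial spline models for the semiparametric estimation of functions of several variables. In {\it Statistical Analysis of Time Series}, 319--329. Institute of Statistical Mathematics, Tokyo.
\item {\sc Xie, H. and Huang, J.} (2009). SCAD-penalized regression in high-dimensional partially linear models. {\it Annals of Statistics} {\bf 37}, 673--696.
\item {\sc Yu, Z., Levine, M. and Cheng, G.} (2019). Minimax optimal estimation in partially linear additive models under high dimension. {\it Bernoulli} {\bf 25}, 1289--1325.
\end{list}
\end{document}
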